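# What the Trajectory Alone Can Certify: Stopping SGD without a Curvature Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sequences allow stochastic gradient descent (SGD) with stepsizes $c/t$ to be stopped at accuracy $\varepsilon$ and confidence $1-\alpha$ after about $\log(1/\alpha)/\varepsilon$ iterations, provided that a strong-convexity constant is supplied. We determine what the same trajectory can certify without this constant. Consider a smooth strongly convex objective with a generic minimizer and isotropic Gaussian noise, and let $a$ be $c$ times the smallest Hessian eigenvalue at the minimizer. At the statistically efficient value $a=1$, every valid rule runs forever with probability tending to one as $\alpha\to0$. For $a>1$, the optimal time to certify squared distance is
$$
\varepsilon^{-1}\alpha^{-p(a)+o(1)},\qquad p(a)=\frac{4(2a-1)}{\min\{a^2,\,2(a-1)^2\}}.
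$$
The standard choice $a=2$ therefore costs $\alpha^{-6}$. We also find the exact exponents for suboptimality, and show that a factor exponential in the dimension is sufficient and, on isotropic quadratics, necessary. One rule attains all the upper bounds. It is valid in finite samples for every differentiable convex objective with a minimizer, and the noise level is the only problem constant it uses.

## 1 Introduction

A run of SGD has to be stopped by someone who cannot see its error. Aolaritei, Lévy, Bach and Jordan [1] gave a rigorous way to do this for $\mu$-strongly convex objectives. They bound the error by an observable confidence sequence and stop when the bound reaches $\varepsilon$. With bounded gradients and stepsizes $1/(\mu t)$ or $2/(\mu(t+1))$, this takes order $\log(1/\alpha)/\varepsilon$ iterations, up to an iterated logarithm.

These certificates combine observed gradients with constants supplied by the user. The experiments in [1] indicate that the data soon override a conservative gradient bound or initial radius. The constant $\mu$ is not varied there. Yet a user may choose a stepsize from a guess of the curvature without wanting the guarantee to depend on that guess. It is plausible that the run could confirm the guess, since the iterates scatter around the minimizer and the gradients pull them back. We therefore ask:

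> *How long must SGD run before its trajectory alone proves that it has converged?*

The answer depends on how inefficient the run is. At the efficient stepsize, the iterate already contains everything the past reveals about the minimizer. The next gradient is then unpredictable, just as it is on a constant objective. A larger stepsize overshoots, and the predictable corrections are evidence of curvature. This evidence grows like $\log t$, and we compute the exact rate at which it can be turned into a certificate.

### 1.1 Problem formulation

Fix $t_0\ge3$ and $x_{t_0}\in\mathbb R^d$, and consider
$$
x_{t+1}=x_t-\frac ct\,g_t,\qquad g_t=\nabla f(x_t)+\xi_t,\qquad t\ge t_0. \tag{1}
$$
Both schedules of [1] have this form, the second after a shift of index. Let $\mathcal F_t=\sigma(g_{t_0},\dots,g_t)$. The noise level $\sigma$ is known. Measuring $x$ in units of $c\sigma$ and $f$ in units of $c\sigma^2$, **we take $c=\sigma=1$ throughout**. This change of units multiplies the Hessian by $c$.

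Stopping rules must be valid under the following assumption.

**Assumption 1.1 (Convexity and sub-Gaussian noise).** The function $f$ is convex and differentiable, $x^\star$ is a minimizer, and $\mathbb E[e^{\langle\lambda,\xi_t\rangle}\mid\mathcal F_{t-1}]\le e^{\|\lambda\|^2/2}$ for all $\lambda\in\mathbb R^d$ and $t\ge t_0$.

The error $\mathcal E(x)$ is either the squared distance $\|x-x^\star\|^2$ or the suboptimality $f(x)-f(x^\star)$. Every result below covers both.

**Definition 1.2 (Certified rule).** Let $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$. A stopping time $\tau$ with an $\mathcal F_\tau$-measurable output $\hat x$ is *$(\varepsilon,\alpha)$-certified* if, whenever Assumption 1.1 holds,
$$
\mathbb P\bigl(\tau<\infty,\ \mathcal E(\hat x)>\varepsilon\bigr)\le\alpha. \tag{2}
$$

The output may be the last iterate, an average, or any other function of the trajectory. Our lower bounds need (2) only for smooth strongly convex objectives with standard Gaussian noise (Lemma B.2). They therefore also apply to a user who knows that some $\mu>0$ exists.

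Running times are evaluated on more regular problems.

**Assumption 1.3 (Regular instance).** The function $f$ is strongly convex with Lipschitz gradient. For a symmetric matrix $A$ with $a:=\lambda_{\min}(A)\ge1$,
$$
\nabla f(x)=A(x-x^\star)+O(\|x-x^\star\|^2)\quad\text{as }x\to x^\star.
$$
The noise vectors are independent $N(0,I)$.

If $\mu$ equals the smallest curvature at the optimum, the two schedules of [1] give $a=1$ and $a=2$.

To exclude rules tailored to one particular minimizer, we translate $f$ so that its minimizer is a random point $\theta$ with an arbitrary density $\pi$. We denote the resulting law by $\mathbb P_{f,\pi}$.

### 1.2 Contributions

Define
$$
\rho=\frac{a^2}{2a-1},\qquad p(a)=\max\Bigl\{\frac2{\rho-1},\,\frac4\rho\Bigr\}. \tag{3}
$$
The number $\rho$ is the classical ratio of the asymptotic variance of the last iterate to the efficient variance, along the flattest direction. For $q>0$, put
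$$
T_q=\begin{cases}\varepsilon^{-1}\alpha^{-q}&\text{for squared distance},\\ \max\{\alpha^{-q},\ \varepsilon^{-1}\alpha^{-q/2}\}&\text{for suboptimality}.\end{cases}
$$

**(i) No certification at the efficient stepsize.** If $a=1$, the probability that a certified rule ever stops tends to zero with $\alpha$ (Theorem 2.3).

**(ii) The exact cost of confidence.** If $a>1$, the optimal stopping time is $T_{p(a)+o(1)}$ as $\alpha\to0$. This holds in every fixed dimension, for every regular instance, and uniformly in $\varepsilon$ (Theorems 3.1 and 4.3). The exponent changes form at $a=2+\sqrt2$.

| $a$ | $1$ | $3/2$ | $2$ | $2+\sqrt2$ | $10$ |
|---|---|---|---|---|---|
| Variance ratio $\rho$ | $1$ | $9/8$ | $4/3$ | $2$ | $100/19$ |
| Exponent $p(a)$ | $\infty$ | $16$ | $6$ | $2$ | $0.76$ |

**(iii) Exponential dependence on dimension.** On an isotropic quadratic, certification takes $\exp(\Omega(d/a^6))$ iterations even at constant confidence (Theorem 3.2). For $a>1$, a factor $e^{O(d)}$ suffices (Theorem 4.3).

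**(iv) A curvature-free rule with $1/\varepsilon$ complexity.** The rule attaining these bounds leaves (1) unchanged. It uses no additional gradients and no bound on curvature, smoothness or initial distance.

### 1.3 Related work

**Certified stopping.** Bonnerjee and Ramdas [3] sharpen and generalize the confidence sequences of [1]. Their strongly convex envelopes also take $\mu$ as an input. The convex certificate of Aolaritei and Jordan [2] avoids $\mu$, but it requires a diameter and decays like $1/\log t$ under (1). Other approaches give validity only asymptotically [4], evaluate sample losses at candidate points [5], or choose the queries by bisection [6]. Pesme, Dieuleveut and Flammarion [7] show that a specific convergence diagnostic, due to Pflug, fails on quadratics. Our lower bounds apply to all rules.

**Information in a stochastic approximation run.** The closest antecedent is the work of Lai and Robbins [8, 9]. They showed that the squared deviations of a Robbins–Monro design sum to order $\log t$, and studied slope estimation from such a design. An example in [9], taken up by Lai and Wei [10], uses the recursion (1) on a flat objective to make a least-squares slope inconsistent. The whiteness of the gradients at $a=1$ is an instance of the innovations property of an optimal filter [11]. For slower stepsize decay, Belomestny, Naumov and Samsonov [12], building on Ni and Huo, use the scarcity of curvature information to bound the accuracy of variance estimation. These works do not determine certified stopping times.

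**Techniques.** Our rule uses testing by betting [13]. The cost $\frac12\log t$ of an unknown location is familiar from universal coding [14]. Theorem 3.2 uses the truncated second-moment method for spiked covariance models [15]. It has a geometric relative in the exponential time a random walk needs to enclose the origin [16].

### 1.4 Organization and notation

**Organization.** Section 2 treats $a=1$. Section 3 gives lower bounds for larger stepsizes, and Section 4 constructs the matching rule. Proofs are in Appendix A and supporting lemmas in Appendix B.

**Notation.** We write $z_+=\max\{z,0\}$, $y_t=x_t-\theta$, and $\bar g_t=t^{-1}\sum_{s=t_0}^tg_s$, with $\bar g_{t_0-1}=0$. The norm $\|\cdot\|_2$ of a finite sequence is the square root of the sum of its squared norms. Constants $C$ and $K$ may change from line to line.

## 2 Impossibility at the Efficient Stepsize

The analysis reduces to a Gaussian *reference model* $\mathbb P_A$. It has standard Gaussian noise and
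$$
f(x)=\tfrac12\langle x-\theta,A(x-\theta)\rangle,\qquad \theta\sim N\bigl(x_{t_0},\,A^{-2}/(t_0-1)\bigr).
$$
In this model the law of the observations can be written without reference to $\theta$.

**Lemma 2.1 (Innovation form).** Under $\mathbb P_A$,
$$
g_t=-(A-I)\bar g_{t-1}+\zeta_t,\qquad t\ge t_0, \tag{4}
$$
where the $\zeta_t$ are independent and $\zeta_t\sim N(0,\frac t{t-1}I)$.

**Lemma 2.2 (Transfer to regular instances).** Under Assumption 1.3, the law of $(y_t)_{t\ge t_0}$ under $\mathbb P_{f,\pi}$ is absolutely continuous with respect to its law under $\mathbb P_A$. Hence, for events $E_n$ determined by the trajectory, $\mathbb P_A(E_n)\to0$ implies $\mathbb P_{f,\pi}(E_n)\to0$.

Along an eigenvector with eigenvalue one, the predictable term in (4) vanishes. The gradients then differ from those of a flat objective only by variance perturbations $1/(t-1)$. These are square summable, so the entire infinite run contains a bounded amount of evidence.

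**Theorem 2.3 (An efficient run cannot certify itself).** If $a=1$, every $(\varepsilon,\alpha)$-certified rule satisfies
$$
\mathbb P_A(\tau<\infty)\le2^{1/4}\sqrt\alpha .
$$
For every regular instance with $a=1$ and every density $\pi$, we have $\mathbb P_{f,\pi}(\tau<\infty)\to0$ as $\alpha\to0$, uniformly over $\varepsilon$ and certified rules.

This applies to $f(x)=\frac\mu2\|x-\theta\|^2$ with stepsizes $1/(\mu t)$. On that problem, no length of run can replace the knowledge of $\mu$.

## 3 Lower Bounds at Larger Stepsizes

### 3.1 Dependence on the confidence level

When $a>1$, a rule must exclude two explanations for a trajectory that has settled near $\theta$.

First, $\theta$ may lie at the *edge* of a long, nearly flat interval. Only iterates on one side of $\theta$ reveal the difference. They supply log-likelihood $\rho/4$ per unit of $\log t$.

Second, $\theta$ may lie *inside* such an interval. Both sides are now informative, which gives $\rho/2$. However, the same flat objective is an alternative to every location of $\theta$ in the interval. The number of distinguishable locations grows like $\sqrt t$, which reduces the rate to $(\rho-1)/2$.

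The smaller of these two rates is $1/p(a)$.

**Theorem 3.1 (Lower bound in $\alpha$ and $\varepsilon$).** Suppose Assumption 1.3 holds with $a>1$. For every density $\pi$ and every $0<q<p(a)$,
$$
\lim_{\alpha\to0}\ \sup_{\varepsilon\in(0,1]}\ \sup_{\tau\ (\varepsilon,\alpha)\text{-certified}}\ \mathbb P_{f,\pi}(\tau\le T_q)=0 .
$$

### 3.2 Dependence on the dimension

A run of length $T$ behaves like order $\log T$ independent observations of the curvature. A single flat direction can remain hidden until this number is comparable to $d$.

**Theorem 3.2 (Lower bound in $d$).** There is a universal constant $C$ such that, for $A=aI$ with $a\ge1$, every certified rule and every $T\ge t_0$ satisfy
$$
\mathbb P_A(\tau\le T)\le\alpha+Ca^3\sqrt{\frac{\log T}{d}} .
$$

For $\alpha\le1/4$, the median stopping time is thus $\exp(\Omega(d/a^6))$. By contrast, for fixed $a$, the iterate is already $\varepsilon$-accurate with probability $1-\alpha$ after $O((d+\log(1/\alpha))/\varepsilon)$ steps, by Lemma B.1.

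## 4 A Matching Curvature-Free Stopping Rule

If $z$ is a minimizer, then $\langle\nabla f(x_t),z-x_t\rangle\le0$. We test $z$ by betting on $\langle g_t,z-x_t\rangle$ whenever a forecast of $g_t$ suggests that it will be positive.

A *design* is a triple $(\hat a,\delta,J)$ with rational $\hat a>1$, rational $\delta\in(0,1/4)$ and integer $J\ge11$. Given a design and integers $n\ge1$ and $N>\max\{t_0,36/\delta^2\}$, set
$$
s_j=nN^j,\qquad r_j=s_j^{-1/2},\qquad I_j=\{s_j,\dots,s_{j+1}-1\},\qquad T=2s_J .
$$
For a target $z\ne x_{s_j}$ and forecasts $m=(m_t)$, define on the block $I_j$
$$
v=\frac{z-x_{s_j}}{\|z-x_{s_j}\|},\qquad \lambda_t(z,m)=\langle v,m_t\rangle_+\,\frac{z-x_t}{\|z-x_{s_j}\|},
$$
$$
W_j(z,m)=\sum_{t\in I_j}\Bigl[\langle\lambda_t(z,m),g_t\rangle-\bigl(\tfrac12+\delta\bigr)\|\lambda_t(z,m)\|^2\Bigr].
$$
The bet is zero if $z=x_{s_j}$. We use two forecasts, each with a benchmark growth rate:
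$$
m^\circ_t=-(\hat a-1)\bar g_{t-1},\quad \kappa_\circ=\frac{(\hat a-1)^2}{4(2\hat a-1)};\qquad\quad m^u_t=\hat a(x_t-u),\quad \kappa_1=\frac{\hat a^2}{4(2\hat a-1)} .
$$
The first comes from (4), and the second treats $u$ as the minimizer. Note that $\min\{2\kappa_\circ,\kappa_1\}=1/p(\hat a)$.

Let $\mathcal G$ be the observable event that both of the following conditions hold.

**(G1)** For $2\le j\le J$ and $s_j\le t\le T$, we have $\|x_t-x_{s_j}\|\le r_{j-1}$. Also, $\sum_{t=s_J}^{T-1}\|g_t\|^2/t^2\le r_{J-1}^2$.

**(G2)** For $3\le j\le J-3$, all $z$ with $\|z-x_{s_j}\|\ge r_{j-2}$, and all $u$ with $\|u-x_{s_J}\|\le r_{j+1}$,
$$
W_j(z,m^\circ)\ge(1-3\delta)\kappa_\circ\log N,\qquad W_j(z,m^u)\ge(1-3\delta)\kappa_1\log N .
$$

Betting against $x^\star$ with $m^\circ$ earns only $\kappa_\circ$, and a good center $u$ is not known in advance. The validity proof overcomes this with an *anchor*: among the nearby almost stationary points, the one lying farthest in the direction away from $x^\star$. If the run settles at the anchor, then the anchor is a good center and earns $\kappa_1$. Otherwise, the anchor and $x^\star$ are seen from the iterate at an angle of almost $90^\circ$ or more. Bets against both then add up to $2\kappa_\circ$. The anchor depends on $f$, but it appears only in the proof.

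Write $\beta=(1-3\delta)(J-10)/p(\hat a)$. Let $\bar x$ be the average of $x_{s_J},\dots,x_{T-1}$ with weights proportional to $1/t$.

**Proposition 4.1 (Validity).** Under Assumption 1.1, outside an event of probability at most $3JN^{-\beta}+2e^{-N/2}$, the event $\mathcal G$ implies
$$
\|x_{s_J}-x^\star\|^2\le\frac1n,\qquad f(\bar x)-f(x^\star)\le\frac{8}{nN^{(J-1)/2}} .
$$

**Proposition 4.2 (Power).** If $\hat aI\preceq A\preceq\bar aI$, then $\mathbb P_A(\mathcal G^c)\le K(d/\log N)^{1/3}$, where $K$ depends only on the design, $\bar a$ and $t_0$.

To remove the choice of design, enumerate all designs as $i=1,2,\dots$. Let $N_i$ be the least power of two exceeding $\max\{i,t_0,36/\delta^2\}$ for which
$$
\sum_{N\in\{N_i,2N_i,4N_i,\dots\}}\bigl(3JN^{-\beta}+2e^{-N/2}\bigr)\le2^{-i}\alpha . \tag{5}
$$
For each $i$ and each $N$ in this sum, check $\mathcal G$ at its time $T$, with the following choices:

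- For squared distance, take $n=\lceil1/\varepsilon\rceil$ and output $x_{s_J}$.
- For suboptimality, take $n=\lceil8N^{-(J-1)/2}/\varepsilon\rceil$ and output $\bar x$.

Let $\tau^\star$ be the time of the first successful check, breaking ties by $i$.

**Theorem 4.3 (Optimal curvature-free stopping).** The rule $\tau^\star$ is $(\varepsilon,\alpha)$-certified. Moreover, for $a>1$ and $q>p(a)$:

(i) For every regular instance with smallest eigenvalue $a$ and every density $\pi$,
$$
\lim_{\alpha\to0}\ \sup_{\varepsilon\in(0,1]}\ \mathbb P_{f,\pi}(\tau^\star>T_q)=0 .
$$

(ii) If $aI\preceq A\preceq\bar aI$, then $\mathbb P_A(\tau^\star\le e^{Kd}T_q)\ge0.9$ for all $d,\varepsilon,\alpha$. Here $K$ depends only on $a,\bar a,q,t_0$.

**Remark 4.4 (Fixed minimizers).** Part (i) holds at every fixed regular instance if the rule is started at time $t_0+1$. Indeed, the checks depend only on the gradients, and $x_{t_0+1}-x^\star$ has a density.

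**Remark 4.5 (Scope).** The exact exponents concern the unconstrained recursion (1) with isotropic Gaussian noise of known variance. They do not restrict methods that use other schedules or additional queries. The lower bounds in $\alpha$ and in $d$ are separate statements, and the constants in the exponent of $d$ are not matched. We make no claim that (G2) can be checked efficiently.

## References

[1] L. Aolaritei, L. Lévy, F. Bach and M. I. Jordan. Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules. arXiv:2608.25551, 2026.

[2] L. Aolaritei and M. I. Jordan. Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123, 2025.

[3] S. Bonnerjee and A. Ramdas. A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570, 2026.

[4] P. W. Glynn and W. Whitt. The asymptotic validity of sequential stopping rules for stochastic simulations. *Ann. Appl. Probab.*, 1992.

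[5] K. Takatsu and A. K. Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772, 2025.

[6] P. I. Frazier, S. G. Henderson and R. Waeber. Probabilistic bisection converges almost as quickly as stochastic approximation. *Math. Oper. Res.*, 2019.

[7] S. Pesme, A. Dieuleveut and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*, 2020.

[8] T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Ann. Statist.*, 1979.

[9] T. L. Lai and H. Robbins. Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrsch. Verw. Gebiete*, 1981.

[10] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.

[11] T. Kailath. An innovations approach to least-squares estimation, Part I. *IEEE Trans. Automat. Control*, 1968.

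[12] D. Belomestny, A. Naumov and S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.

[13] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

[14] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 1984.

[15] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.

[16] K. Tikhomirov and P. Youssef. When does a discrete-time random walk in $\mathbb R^n$ absorb the origin into its convex hull? *Ann. Probab.*, 2017.

[17] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[18] A. N. Shiryaev. *Probability*, 2nd ed., Chapter VII, §6. Springer, 1996.

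[19] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*, 1976.

## A Proofs

### A.1 Proofs of Section 2

#### A.1.1 Proof of Lemma 2.1

Introduce additional independent standard Gaussian vectors $\xi_1,\dots,\xi_{t_0-1}$, and put $\bar\xi_t=t^{-1}\sum_{s=1}^t\xi_s$. We may realize $\theta$ as $x_{t_0}+A^{-1}\bar\xi_{t_0-1}$. From $y_{t+1}=y_t-g_t/t$ and $Ay_t=g_t-\xi_t$,
$$
tAy_{t+1}-(t-1)Ay_t=(I-A)g_t-\xi_t .
$$
Summing gives $Ay_t=(I-A)\bar g_{t-1}-\bar\xi_{t-1}$. Thus (4) holds with $\zeta_t=\xi_t-\bar\xi_{t-1}$. These vectors are jointly Gaussian and have the stated covariance. For $s<t$, their cross-covariance is $\bigl(-\frac1{t-1}+\frac1{t-1}\bigr)I=0$. ∎

#### A.1.2 Proof of Lemma 2.2

We use the Robbins–Siegmund theorem [17]. It states that if nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le(1+b_t)V_t+c_t-d_t$, and $\sum(b_t+c_t)<\infty$ almost surely, then almost surely $V_t$ converges and $\sum d_t<\infty$.

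Work under $\mathbb P_{f,\pi}$, conditionally on $\theta$. Let $L$ be the Lipschitz constant of the gradient and $\mu_t=\langle\nabla f(x_t),y_t\rangle/\|y_t\|^2$. Then
$$
\mathbb E[\|y_{t+1}\|^2\mid\mathcal F_{t-1}]\le\Bigl(1-\frac{2\mu_t}t+\frac{L^2}{t^2}\Bigr)\|y_t\|^2+\frac d{t^2}.
$$
Strong convexity bounds $\mu_t$ away from zero. Hence $\|y_t\|^2$ converges and $\sum\|y_t\|^2/t<\infty$, so $y_t\to0$ and $\liminf\mu_t\ge1$.

Apply the theorem again to $V_t=t^{3/4}\|y_t\|^2$. The multiplicative factor is now eventually below one, and the additive term is summable. Thus $V_t$ is bounded almost surely, and $\Delta_t=\nabla f(x_t)-Ay_t$ satisfies $\|\Delta_t\|^2=O(t^{-3/2})$.

The finite-horizon log-likelihood ratio with respect to $\mathbb P_A$ is a finite initial term plus $\sum_t(\langle\Delta_t,\xi_t\rangle+\frac12\|\Delta_t\|^2)$. Since $\sum\|\Delta_t\|^2<\infty$, it has a finite limit $\mathbb P_{f,\pi}$-almost surely. The singular part of a locally absolutely continuous law is carried by the event that its likelihood ratio tends to infinity [18]. That part is therefore zero. ∎

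#### A.1.3 Proof of Theorem 2.3

Let $v$ be a unit vector with $Av=v$, and let $\mathbb Q_v$ be the law in Lemma B.2. The two laws differ only in the components $\langle v,g_t\rangle$, which are independent of all other components. These are independent $N(0,1+\frac1{t-1})$ variables under $\mathbb P_A$ and independent $N(0,1)$ variables under $\mathbb Q_v$.

By Lemma B.3, at every finite horizon,
$$
\mathbb E_{\mathbb Q_v}\Bigl(\frac{d\mathbb P_A}{d\mathbb Q_v}\Bigr)^2\le\prod_{k\ge2}(1-k^{-2})^{-1/2}=\sqrt2 .
$$
Cauchy–Schwarz and Lemma B.2 give $\mathbb P_A(\tau\le T)\le2^{1/4}\sqrt\alpha$. Let $T\to\infty$. The second claim follows from Lemma 2.2. ∎

### A.2 Proofs of Section 3

#### A.2.1 Proof of Theorem 3.1

By Lemma 2.2, it suffices to work under $\mathbb P_A$. All estimates below are uniform in $\varepsilon$ and the rule.

Diagonalize $A$ and select a coordinate with eigenvalue $a$. In this proof, $x_t,y_t,\xi_t,\theta,\hat x$ denote that coordinate. The remaining coordinates of the run are independent of it and have the same law in every model considered.

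Put $M=\alpha^{-q}$ and $T=\lfloor T_q\rfloor$. Let $h=2\sqrt\varepsilon$ for squared distance and $h=2\varepsilon\sqrt T$ for suboptimality, and set $n=\max\{1,h^{-2}\}$. In the first case, $1/(4\varepsilon)\le n\le1/\varepsilon$. In the second, $T/n=\min\{T,4\varepsilon^2T^2\}$. In both cases,
$$
M/2\le T/n\le4M . \tag{6}
$$

*The alternatives.* Let $Q_{z,\pm}$ be the law through time $T$ when $\frac a2(x-\theta)^2$ is replaced by
$$
\phi_{z,\pm}(x)=\tfrac a2\operatorname{dist}(x,[z,z+h])^2\pm x/\sqrt T .
$$
The minimizer of $\phi_{z,+}$ lies to the left of $z$. Every point $x\ge z+h/2$ therefore has squared distance greater than $h^2/4$ and suboptimality greater than $h/(2\sqrt T)$. The symmetric statement holds for $\phi_{z,-}$.

Split $\{\tau\le T\}$ into $E_{z,+}$, where $\hat x\ge z+h/2$, and the remaining part $E_{z,-}$. By the choice of $h$,
$$
Q_{z,\pm}(E_{z,\pm})\le\alpha . \tag{7}
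$$

*The likelihood ratios.* Let $L_{z,\pm}$ be the density of the true law, given $\theta$, with respect to $Q_{z,\pm}$. With $\Pi$ denoting projection,
$$
\log L_{z,\pm}=\sum_{t=t_0}^T\bigl(\Delta_t\xi_t+\tfrac12\Delta_t^2\bigr),\qquad \Delta_t=a\bigl(\Pi_{[z,z+h]}(x_t)-\theta\bigr)\mp T^{-1/2}.
$$
Suppose $z$ is a function of $\theta$ with $\theta\in[z,z+h]$. Then $|\Pi_{[z,z+h]}(x_t)-\theta|\le\min\{|y_t|,h\}$. Times $t\le n$ occur only if $n=h^{-2}$, so
$$
\|\Delta\|_2\le1+a+a\Bigl(\sum_{n<t\le T}y_t^2\Bigr)^{1/2}.
$$
By Lemma B.1 and (6), the last term has second moment at most $\rho\log M+C$ and variance at most $C$. The sum $\sum\Delta_t\xi_t$ has mean zero and variance $O(\log M)$. If $z=\theta$, we may replace $y_t$ by $(y_t)_+$, which halves the second moment.

Fix $\nu>0$, and let $z(\theta)=h\lfloor\theta/h\rfloor$ and $r=M^\nu/\sqrt T$. By Chebyshev's inequality, with probability tending to one,
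$$
L_{\theta,\pm}\le M^{\rho/4+\nu},\qquad L_{z(\theta),\pm}\le M^{\rho/2+\nu},\qquad |x_T-\theta|\le r . \tag{8}
$$

*The edge.* The first inequality in (8), together with (7), gives
$$
\mathbb P_A(\tau\le T)\le o(1)+2\alpha M^{\rho/4+\nu}.
$$

*The interior.* Let $\varphi$ be the Gaussian density of $\theta$. The law $Q_{z(\theta),\pm}$ is the same for all $\theta$ in a cell $[z,z+h)$. The other two inequalities in (8) and Fubini's theorem give
$$
\begin{aligned}
\mathbb P_A(\tau\le T)&\le o(1)+M^{\rho/2+\nu}\sum_{z\in h\mathbb Z}\sum_\pm\mathbb E_{Q_{z,\pm}}\Bigl[\mathbf 1_{E_{z,\pm}}\int_z^{z+h}\mathbf 1\{|x_T-\theta|\le r\}\,\varphi(\theta)\,d\theta\Bigr]\\
&\le o(1)+4\alpha rM^{\rho/2+\nu}\sum_{z\in h\mathbb Z}\ \sup_{[z,z+h]}\varphi .
\end{aligned}
$$
By unimodality, the last sum is at most $1/h+2\max\varphi\le C\sqrt n$. By (6), the bound is therefore $o(1)+C\alpha M^{(\rho-1)/2+2\nu}$.

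Taking the better of the two bounds,
$$
\mathbb P_A(\tau\le T)\le o(1)+C\alpha^{\,1-q/p(a)-2q\nu}.
$$
This tends to zero when $\nu$ is small. ∎

#### A.2.2 Proof of Theorem 3.2

Put $\ell=\log T$ and $b=a-1$. We may assume $a^6\ell/d\le1/32$. Make the invertible change of variables
$$
\chi_t=\sqrt{(t-1)/t}\,\bigl(g_t+b\bar g_{t-1}\bigr),\qquad t_0\le t\le T .
$$
Under $\mathbb P_A$, these are independent standard Gaussian vectors. Under the law $\mathbb Q_v$ of Lemma B.2, only their components along $v$ change. Write the covariance of these components as $I+S$.

For scalar standard white noise $(g_t)$ and $s<t$,
$$
\operatorname{Cov}(g_s+b\bar g_{s-1},\,g_t+b\bar g_{t-1})=\frac b{t-1}+\frac{b^2(s-t_0)}{(s-1)(t-1)},
$$
and the variance at time $t$ is $1+b^2(t-t_0)/(t-1)^2$. Hence $|S_{st}|\le2a^2/\max\{s,t\}$. Using (14) for the operator norm,
$$
\|S\|_{\rm op}\le8a^2,\qquad\|S\|_F^2\le8a^4\ell,\qquad|\operatorname{tr}S|\le2a^2\ell .
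$$
The change of variables is triangular, so $\det(I+S)=(t_0-1)/T$.

Let $L_v=d\mathbb Q_v/d\mathbb P_A$ at horizon $T$. Under $\mathbb Q_v$, $\log L_v$ has the law of $\frac12G^\top SG-\frac12\log\det(I+S)$, where $G$ is standard Gaussian. Thus $\mathbb E_{\mathbb Q_v}|\log L_v|\le Ca^2\ell$.

Set $\omega_0=1/(16a^2)$ and $\Lambda=d\omega_0^2/4$. Let $\tilde L$ be the average of $L_v\mathbf 1\{L_v\le e^\Lambda\}$ over uniform unit vectors $v$. Markov's inequality gives
$$
\mathbb E_A\tilde L\ge1-Ca^6\ell/d .
$$

For the second moment, let $\omega=\langle v,v'\rangle$ for independent uniform $v,v'$. If $|\omega|\le\omega_0$, diagonalize $S$ and apply Lemma B.3:
$$
\mathbb E_A[L_vL_{v'}]=\det(I-\omega^2S^2)^{-1/2}\le e^{8a^4\ell\omega^2}.
$$
For all other $\omega$, the product of the truncated ratios has mean at most $e^\Lambda$. The even moments of $\omega$ are at most those of $N(0,1/d)$. Consequently $\mathbb P(|\omega|>\omega_0)\le2e^{-2\Lambda}$, and
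$$
\mathbb E_A\tilde L^2\le(1-16a^4\ell/d)^{-1/2}+2e^{-\Lambda}\le1+Ca^4\ell/d .
$$

It follows that $\mathbb E_A(\tilde L-1)^2\le Ca^6\ell/d$. By Lemma B.2,
$$
\mathbb P_A(\tau\le T)\le\mathbb E_A[\tilde L\,\mathbf 1\{\tau\le T\}]+\mathbb E_A|\tilde L-1|\le\alpha+Ca^3\sqrt{\ell/d}.\qquad∎
$$

### A.3 Proofs of Section 4

#### A.3.1 Proof of Proposition 4.1

Write $X=x_{s_J}$ and $r=r_{J-1}$. Consecutive radii $r_j$ differ by the factor $\sqrt N>6/\delta>24$.

*Step 1: the run ends near an almost stationary point.* Let $z$ be $\mathcal F_{s_J-1}$-measurable and $D=\|X-z\|$. Sums in this step run over $s_J\le t<T$. Telescoping $\|x_t-z\|^2$ shows that, on (G1),
$$
\sum\frac{\langle g_t,x_t-z\rangle}t=\frac{D^2-\|x_T-z\|^2}2+\frac12\sum\frac{\|g_t\|^2}{t^2}\le Dr+\frac{r^2}2 .
$$
Given $\mathcal F_{s_J-1}$, the sum $-\sum t^{-1}\langle\xi_t,x_t-z\rangle\mathbf 1\{\|x_t-X\|\le r\}$ is sub-Gaussian with variance proxy $(D+r)^2/s_J$. It exceeds $r(D+r)$ with probability at most $e^{-N/2}$. Outside that event, (G1) implies
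$$
\sum t^{-1}\langle\nabla f(x_t),x_t-z\rangle\le2r(D+r). \tag{9}
$$

We use (9) twice, noting that $\sum t^{-1}\ge1/2$. For $z=x^\star$, convexity gives
$$
f(\bar x)-f(x^\star)\le4r\bigl(\|X-x^\star\|+r\bigr). \tag{10}
$$
Next let $z=Z$ be the minimizer of $f+\frac12\|\cdot-X\|^2$, so that $\nabla f(Z)=X-Z$. Monotonicity of the gradient gives $\langle\nabla f(x_t),x_t-Z\rangle\ge D(D-r)$. This contradicts (9) if $D>6r$. Hence
$$
\|\nabla f(Z)\|=\|X-Z\|\le6r. \tag{11}
$$

Let $\mathcal B$ be the event that $\mathcal G$ and (11) hold and $\|X-x^\star\|>r_0$. When $\|X-x^\star\|\le r_0$, the right side of (10) is at most $8rr_0$, which is the claimed bound. It therefore remains to prove $\mathbb P(\mathcal B)\le3JN^{-\beta}$.

*Step 2: the anchor.* Let $v_\star$ be the unit vector from $x_{s_2}$ toward $x^\star$, chosen arbitrarily if they coincide. Let $u$ be the lexicographically first minimizer of $\langle v_\star,\cdot\rangle$ on the compact set
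$$
\mathcal Z=\{z:\ \|z-x_{s_2}\|\le2r_1,\ \|\nabla f(z)\|\le6r\}.
$$
If $\mathcal Z$ is empty, put $u=x^\star$. Then $u$ is $\mathcal F_{s_2-1}$-measurable, and $\|\nabla f(u)\|\le6r$ always. On $\mathcal B$ we have $Z\in\mathcal Z$, so
$$
\langle v_\star,u-Z\rangle\le0. \tag{12}
$$

*Step 3: a family of strategies.* For each $k\in\{0,\dots,J-2\}$, define predictable bets $\lambda_t=\lambda_t'+\lambda_t''$ as follows.

- On $I_j$ with $3\le j\le k-2$, take $\lambda'_t=\lambda_t(x^\star,m^u)$ and $\lambda_t''=0$.
- On $I_j$ with $k+4\le j\le J-3$, take $\lambda'_t=\lambda_t(x^\star,m^\circ)$ and $\lambda''_t=\lambda_t(u,m^\circ)$.
- At all other times, both are zero.

At least $J-10$ blocks are used. By monotonicity of the gradient,
$$
\langle\lambda'_t,\nabla f(x_t)\rangle\le0,\qquad \langle\lambda''_t,\nabla f(x_t)\rangle\le6r\|\lambda''_t\|\le\tfrac\delta2\|\lambda''_t\|^2+18r^2/\delta .
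$$
All bets precede time $s_{J-2}$, and $18r^2s_{J-2}/\delta=18/(N\delta)\le1$. The sub-Gaussian assumption therefore gives $\mathbb E\,e^{R_k}\le e$, where
$$
R_k=\sum_t\Bigl[\langle\lambda_t,g_t\rangle-\tfrac12\|\lambda_t\|^2-\tfrac\delta2\|\lambda''_t\|^2\Bigr].
$$

*Step 4: one strategy succeeds on $\mathcal B$.* Let $k$ be the largest index in $\{1,\dots,J-2\}$ with $\|u-Z\|\le r_k$, and let $k=0$ if there is none. For every block in use, $\|x^\star-x_{s_j}\|\ge r_0-r_{j-1}\ge r_{j-2}$. Thus $x^\star$ is an admissible target in (G2).

If $j\le k-2$, then $\|u-X\|\le r_k+6r\le2r_k\le r_{j+1}$. By (G2), the block contributes at least $(1-3\delta)\kappa_1\log N$ to $R_k$.

If $k+4\le j\le J-3$, then $\|u-Z\|>r_{k+1}\ge r_{j-3}$. For $t\in I_j$, (G1) and (11) give $\|x_t-Z\|\le3r_{j-1}=3r_{j-3}/N$. In particular, $u$ is also an admissible target.

We compare directions using $\bigl\|\frac x{\|x\|}-\frac y{\|y\|}\bigr\|\le\frac{2\|x-y\|}{\|x\|}$. The direction of $u-x_t$ is within $6/N$ of that of $u-Z$. Since $\|x^\star-x_{s_2}\|\ge r_0/2$ and $\|x_t-x_{s_2}\|\le r_1$, the direction of $x^\star-x_t$ is within $4/\sqrt N$ of $v_\star$. By (12),
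$$
\langle\lambda'_t,\lambda''_t\rangle\le\bigl(4/\sqrt N+6/N\bigr)\|\lambda'_t\|\|\lambda''_t\|\le\delta\|\lambda'_t\|\|\lambda''_t\| .
$$
Hence $\frac12\|\lambda_t\|^2+\frac\delta2\|\lambda''_t\|^2\le(\frac12+\delta)(\|\lambda'_t\|^2+\|\lambda''_t\|^2)$. The block therefore contributes at least
$$
W_j(x^\star,m^\circ)+W_j(u,m^\circ)\ge2(1-3\delta)\kappa_\circ\log N .
$$

Summing over blocks gives $R_k\ge\beta\log N$. Markov's inequality and a union bound over $k$ yield $\mathbb P(\mathcal B)\le eJN^{-\beta}$. ∎

#### A.3.2 Proof of Proposition 4.2

Constants may depend on the design, $\bar a$ and $t_0$. Put $\ell=\log N$. By enlarging $K$, we may assume that $\ell\ge d$ and that $\ell$ exceeds any fixed constant.

*Localization.* For $t\ge\bar a$, the process $\|y_t\|^2+d\sum_{s\ge t}s^{-2}$ is a nonnegative supermartingale. By Lemma B.1, its mean at time $s_j$ is at most $Cd/s_j$. The maximal inequality shows that, except with probability $Cd/N$,
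$$
\sup_{t\ge s_j}\|y_t\|\le r_{j-1}/2\qquad(2\le j\le J). \tag{13}
$$
Also, $\mathbb E\sum_{t=s_J}^{T-1}\|g_t\|^2/t^2\le Cd/s_J$. Thus (G1) and (13) both hold except with probability $Cd/N$.

*Parametrizing the bets.* Fix a block $I_j$ with $3\le j\le J-3$, and use the notation $g_t=Bw_t+e_t$ of Lemma B.1. For $m^u$, take $w_t=y_t$ and $b=\hat a$. For $m^\circ$, take $w_t=-\bar g_{t-1}$ and $b=\hat a-1$. In both cases $B=A-\hat aI+bI$, and the benchmark rate is $\kappa=b^2/(4(2\hat a-1))$.

Define the predictable vectors
$$
o_t=\frac{x_{s_j}-x_t}{r_{j-2}}\,\mathbf 1\{\|x_t-x_{s_j}\|\le r_{j-1}\},
$$
which satisfy $\|o_t\|\le N^{-1/2}$. On (13), every center allowed in (G2) has $\|u-\theta\|\le2r_{j+1}$. Every bet in (G2) then has the form
$$
\lambda_t(\vartheta)=b\bigl(\langle v,w_t\rangle+2\omega_1r_{j+1}\bigr)_+\,(v+\omega_2o_t),\qquad\vartheta=(v,\omega_1,\omega_2)\in S^{d-1}\times[-1,1]^2 .
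$$
Let $W(\vartheta)$ be its score.

Put $Y=1+\sup_{\|v\|=1}\|(\langle v,w_t\rangle)_{t\in I_j}\|_2$ and $k=2(d+2)$. Lemma B.1 and a $\frac12$-net of the sphere with at most $5^d$ points give $\|Y\|_{L^k}\le C\sqrt\ell$. Since $|I_j|\,r_{j+1}^2\le1$,
$$
\|\lambda(\vartheta)\|_2\le CY,\qquad\|\lambda(\vartheta)-\lambda(\vartheta')\|_2\le CY\|\vartheta-\vartheta'\| .
$$

*The martingale part.* Let $\mathcal M(\vartheta)=\sum_{t\in I_j}\langle\lambda_t(\vartheta),e_t\rangle$. A sum of predictable vectors against Gaussian innovations can be written as a Brownian integral. The Burkholder–Davis–Gundy inequality for continuous martingales [19] therefore gives, for predictable $h_t$ and $k\ge2$,
$$
\Bigl\|\sum\langle h_t,e_t\rangle\Bigr\|_{L^k}\le C\sqrt k\,\bigl\|\,\|h\|_2\bigr\|_{L^k}.
$$
Hence $\|\mathcal M(\vartheta)\|_{L^k}\le C\sqrt{d\ell}$ and $\|\mathcal M(\vartheta)-\mathcal M(\vartheta')\|_{L^k}\le C\sqrt{d\ell}\,\|\vartheta-\vartheta'\|$.

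The expected maximum of $H$ variables is at most $H^{1/k}$ times their largest $L^k$ norm. Chaining along $2^{-i}$-nets, which have at most $(C2^i)^{d+2}$ points, gives
$$
\mathbb E\sup_\vartheta|\mathcal M(\vartheta)|\le C\sqrt{d\ell}\,\sum_{i\ge0}2^{-i/2}\le C\sqrt{d\ell}.
$$

*The drift part.* At $\omega_1=\omega_2=0$, the difference $W-\mathcal M$ equals
$$
F(v)=\sum_{t\in I_j}\Bigl[b\langle v,w_t\rangle_+\langle v,Bw_t\rangle-\bigl(\tfrac12+\delta\bigr)b^2\langle v,w_t\rangle_+^2\Bigr].
$$
By Cauchy–Schwarz, changing $\omega_1$ alters this by at most $CY$. Changing $\omega_2$ alters it by at most $CY^2\sqrt{d/N}$, because $\|w\|_2\le\sqrt d\,Y$. Therefore
$$
\mathbb E\sup_\vartheta|W(\vartheta)-F(v)|\le C\sqrt{d\ell}.
$$

For centered jointly Gaussian $U,V$, symmetry gives $\mathbb E[U_+V]=\frac12\mathbb E[UV]$. Let $a_i$ be the eigenvalues of $A$. In its eigenbasis, Lemma B.1 yields
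$$
\mathbb EF(v)\ge\frac\ell4\sum_iv_i^2\,\frac{b\bigl(2(a_i-\hat a)+(1-2\delta)b\bigr)}{2(a_i-\hat a)+2\hat a-1}-C\ \ge\ (1-2\delta)\kappa\ell-C .
$$
The last step uses $a_i\ge\hat a$ and $b\le2\hat a-1$.

By polarization, $F(v)$ is a linear combination of three squared norms, with bounded coefficients. Each norm is a $C$-Lipschitz function of $(w_t)_{t\in I_j}$ with mean at most $C\sqrt\ell$. Lemma B.1 then gives $\|F(v)-\mathbb EF(v)\|_{L^k}\le C\sqrt{d\ell}$. Moreover, $|F(v)-F(v')|\le CY^2\|v-v'\|$. A net of mesh $\nu=(d/\ell)^{1/3}$, with at most $(3/\nu)^d$ points, gives
$$
\mathbb E\sup_v|F(v)-\mathbb EF(v)|\le C\nu^{-1/2}\sqrt{d\ell}+C\nu\ell\le C\ell\,(d/\ell)^{1/3}.
$$

By Markov's inequality, $\inf_\vartheta W(\vartheta)\ge(1-3\delta)\kappa\ell$ except with probability $C(d/\ell)^{1/3}$. A union bound over the blocks and the two forecasts completes the proof. ∎

#### A.3.3 Proof of Theorem 4.3

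Only finitely many checks precede any given time, so $\tau^\star$ is a stopping time. Proposition 4.1, the choices of $n$, and (5) give (2).

Since $p$ is continuous, some design $i$ has $\hat a\le a$ and $(J+1)/\beta<q$. For this design, (5) gives $N_i\le C\alpha^{-1/\beta}$, and $N_i\to\infty$ as $\alpha\to0$. Its check at scale $N$ occurs no later than
$$
4N^J/\varepsilon\quad\text{(squared distance)},\qquad 2N^J+16N^{(J+1)/2}/\varepsilon\quad\text{(suboptimality)}.
$$

For (i), take $N=N_i$. For small $\alpha$, these times are at most $T_q$ for every $\varepsilon$. By Proposition 4.2, the check succeeds with $\mathbb P_A$-probability tending to one, uniformly in $n$. Now apply Lemma 2.2.

For (ii), take the least power of two $N\ge\max\{N_i,e^{K'd}\}$. For a sufficiently large constant $K'$, Proposition 4.2 gives success probability at least $0.9$. Since $N\le Ce^{K'd}\alpha^{-1/\beta}$, the check occurs by time $e^{Kd}T_q$. ∎

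## B Supporting Lemmas

The inequality $\sum_{s\ge1}s^{-1/2}/\max\{s,t\}\le4t^{-1/2}$ and Schur's test show that, for a symmetric matrix $S$,
$$
|S_{st}|\le\frac K{\max\{s,t\}}\ \text{ for all }s,t\quad\Longrightarrow\quad\|S\|_{\rm op}\le4K. \tag{14}
$$

**Lemma B.1 (Fluctuations in the reference model).** Let $I\preceq A\preceq\bar aI$. Under $\mathbb P_A$, let $(w_t,e_t,B)$ be either $(y_t,\xi_t,A)$ or $(-\bar g_{t-1},\zeta_t,A-I)$. Then $g_t=Bw_t+e_t$, and $e_t$ is independent of $w_{t_0}$ and the earlier $e_s$. With constants depending only on $\bar a$ and $t_0$:

(i) The process $(w_t)$ is centered Gaussian, and $\operatorname{Cov}(w_t)=t^{-1}(2A-I)^{-1}+O(t^{-2}\log t)$ in operator norm.

(ii) If $\Phi$ is a function of finitely many $w_t$ that is $1$-Lipschitz for $\|\cdot\|_2$, then $\|\Phi-\mathbb E\Phi\|_{L^k}\le C\sqrt k$ for $k\ge2$.

*Proof.* By (1) and (4), in both cases $w_{t+1}=(I-A/t)w_t-e_t/t$. In the eigenbasis of $A$, the coordinates are independent centered Gaussian processes with initial variance at most one. For an eigenvalue $a_i\in[1,\bar a]$,
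$$
\prod_{l=s}^{t-1}|1-a_i/l|\le Cs/t,
$$
because $0\le1-a_i/l\le1-1/l$ once $l\ge\bar a$.

Let $D_t$ be the variance of this coordinate minus $1/((2a_i-1)t)$. Then $D_{t+1}=(1-a_i/t)^2D_t+O(t^{-3})$. Unrolling gives $|D_t|\le Ct^{-2}\log t$, which proves (i).

The same product bound shows that the covariance between times $s$ and $t$ is at most $C/\max\{s,t\}$ in absolute value. By (14), any finite collection of the $w_t$ has joint covariance at most $CI$. Part (ii) is then the Gaussian concentration inequality. ∎

**Lemma B.2 (Limits of strongly convex objectives).** Suppose (2) holds for all strongly convex objectives with Lipschitz gradient and standard Gaussian noise.

(i) With the same noise, (2) holds for every convex objective with Lipschitz gradient and a minimizer.

(ii) Let $v$ be a unit eigenvector of $A$. Let $\mathbb Q_v$ be obtained from $\mathbb P_A$ by deleting the term of the objective along $v$. Then $\mathbb Q_v(\tau<\infty)\le\alpha$.

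*Proof.* If the gradients of a sequence of objectives converge pointwise, so do the joint densities of $(g_{t_0},\dots,g_T)$. By Scheffé's lemma, the laws converge in total variation for each $T$.

For (i), add $\nu\|x-x^\star\|^2$ to the objective. This keeps $x^\star$ a minimizer and does not decrease either error. Let $\nu\to0$ and then $T\to\infty$.

For (ii), fix $\theta$ and add $\frac{\nu^3}2(\langle v,x\rangle-\nu^{-2})^2$. As $\nu\to0$, the gradient of this term tends to zero pointwise, while both errors tend to infinity uniformly on bounded sets. Hence the limiting probability of $\{\tau\le T,\ \|\hat x\|\le R\}$ is at most $\alpha$. Let $T,R\to\infty$ and average over $\theta$. ∎

**Lemma B.3 (A Gaussian second moment).** For a unit vector $v$ and $s>-1$, let $L_v$ be the density of $N(0,I+svv^\top)$ with respect to $N(0,I)$. If $\omega=\langle v,v'\rangle$ and $|s\omega|<1$, then under $N(0,I)$,
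$$
\mathbb E[L_vL_{v'}]=(1-s^2\omega^2)^{-1/2}.
$$

*Proof.* We have $L_v(x)=(1+s)^{-1/2}\exp\bigl(\frac{s\langle v,x\rangle^2}{2(1+s)}\bigr)$. The only possibly nonzero eigenvalues of $vv^\top+v'v'^\top$ are $1\pm\omega$. The Gaussian integral therefore equals
$$
\frac1{1+s}\prod_\pm\Bigl(1-\frac{s(1\pm\omega)}{1+s}\Bigr)^{-1/2}=(1-s^2\omega^2)^{-1/2}.\qquad∎
$$
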